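# Local R-Superlinear Convergence of the Panier–Tits Feasible Minimax Method with Powell's Damped BFGS Update at Every Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Panier and Tits proposed a sequential quadratic programming (SQP) method for constrained minimax problems that keeps all iterates feasible, lowers the objective at every iteration, and updates its matrix by Powell's damped BFGS formula. They proved two-step superlinear convergence by assuming that the matrices stay bounded and that their projections converge to the projected Hessian of the Lagrangian. We analyze the same algorithm without these assumptions. Let $x^*$ be a solution near which the data are $C^3$ and at which linear independence, strict complementarity and second order sufficiency hold. For every positive definite initial matrix, the iterates converge from all feasible points close enough to $x^*$, and $\|x_k-x^*\|\le k^{-k/C}$ for some $C>0$ and all large $k$. The Hessian of the Lagrangian may be indefinite, and no update is skipped or reset. This R-superlinear conclusion cannot be replaced by the two-step one, which we show to fail, for a range of the algorithm's parameters, on a quadratic program in two variables.

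## 1. Introduction.

When an engineering system is tuned by optimization, several performance measures compete, while some specifications cannot be traded at all. Minimizing the worst of the scaled measures leads to the problem

$$(P)\qquad \min f(x)\quad\text{s.t. } x\in X,$$

where $f=\max\{f_1,\dots,f_l\}$, $X=\{x\in\mathbb R^n: g_j(x)\le0,\ j=1,\dots,m\}$, and the $f_i$ and $g_j$ are smooth. Since the designer may stop the computation at any time, one asks that

$$x_k\in X,\qquad f(x_{k+1})\le f(x_k)\qquad\text{for all }k. \tag{0}$$

Building on [2], Panier and Tits [1] gave an SQP method that satisfies (0). Its matrices $H_k$ come from Powell's damped BFGS formula [3]. Their main result, Theorem 7 of [1], is two-step superlinear convergence. It rests on two hypotheses about the run itself: the $H_k$ obey uniform bounds, and their projections on the tangent space converge to that of the Hessian of the Lagrangian.

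Later feasible or sub-feasible methods have lowered the cost of an iteration or dispensed with strict complementarity [4, 5, 6]. As far as we know, their superlinear rates still rest on hypotheses of this kind. Such hypotheses are not needed in the local theory for a Hessian that is positive definite on the whole space [7, 8]. For indefinite Hessians, rates have been proved after changing the update, by skipping steps that are not nearly tangential [9, 10] or by augmenting the Lagrangian [11]. Explicit BFGS rates are known for unconstrained problems [12, 13] and for convex problems with linear equality constraints [14].

For Powell's formula itself, the closest result is Powell's [15]. He obtained R-superlinear convergence of the ordinary, infeasible SQP iteration from assumptions on the run, among them convergence and bounds on the matrices. The survey [16] reports that no proof of local convergence was known, and we are not aware of a later one.

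In this paper we give such a proof for the algorithm of [1], left exactly as it is. We assume $C^3$ data, linear independence, strict complementarity and second order sufficiency at $x^*$. The two hypotheses on the matrices are replaced by a condition at a *single* iteration, which holds for any $H_0$ once $x_0$ is close enough to $x^*$. We obtain $\|x_k-x^*\|\le k^{-k/C}$ for large $k$. The convergence is one-step Q-superlinear unless steps of order $3/2$ occur infinitely often.

The result is local, and it does not assert the two-step rate. That rate is in fact false without a hypothesis on the matrices: we give a counterexample whenever the parameters of the algorithm satisfy $\nu>\tau$.

The proof compares two growth rates. We measure the ill-conditioning of $H_k$ by a logarithmic potential. Nearly tangential steps hardly increase it, and any other step multiplies it by little more than $2$. Between two steps of the latter kind, the number of correct digits is multiplied by almost $\min\{\nu,\tau\}$, which exceeds $2$.

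The potential is a variant of that of Byrd and Nocedal [17], with the trace replaced by a log-determinant. Deriving a rate from a potential through the arithmetic-geometric mean inequality follows [12, 13]. Sorting steps by how nearly tangential they are goes back to [15, 9, 10].

Section 2 recalls the algorithm. Section 3 contains the convergence theorem and the counterexample. Section 4 lists what remains open.

## 2. The Algorithm.

Let $\|\cdot\|$ be the Euclidean norm, and put

$$f(x,d)=\max_i\{f_i(x)+\langle\nabla f_i(x),d\rangle\},\qquad L(x,\lambda,\mu)=\sum_i\lambda_if_i(x)+\sum_j\mu_jg_j(x).$$

**Algorithm A** (Panier and Tits [1]).

*Parameters.* $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $\nu>2$, $\kappa>2$, $\tau\in(2,3)$.

*Data.* $x_0\in X$ and a symmetric positive definite matrix $H_0$.

*Step 0.* Set $k=0$.

*Step 1. Search direction.*

i) Let $d_k^0$ minimize $\frac12d^TH_kd+f(x_k,d)$ subject to $g_j(x_k)+\langle\nabla g_j(x_k),d\rangle\le0$ for all $j$. Stop if $d_k^0=0$.

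ii) Let $d_k$ solve the same program with the right hand sides $0$ replaced by $-\|d_k^0\|^\nu$. Let $\lambda_k,\mu_k$ be its multipliers, $I_k,J_k$ its active objectives and constraints, and $\theta_k=f(x_k,d_k)-f(x_k)$. Go to (iv) if the program is infeasible or if $\theta_k>-\max\{\|d_k^0\|^\kappa,\|d_k\|^\kappa\}$.

iii) Let $\tilde d_k$ be the vector $d$ of least norm for which the numbers $f_i(x_k+d_k)+\langle\nabla f_i(x_k),d\rangle$, $i\in I_k$, are all equal and

$$g_j(x_k+d_k)+\langle\nabla g_j(x_k),d\rangle=-\|d_k^0\|^\tau,\qquad j\in J_k.$$

Take $\tilde d_k=0$ instead if there is no such vector or if it is longer than $d_k$. Go to Step 2.

iv) Take for $d_k$ a first order feasible descent direction, as in [1, 2], and put $\tilde d_k=0$.

*Step 2. Line search.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with

$$f(x_k+td_k+t^2\tilde d_k)\le f(x_k)+\alpha t\theta_k,\qquad x_k+td_k+t^2\tilde d_k\in X. \tag{1}$$

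*Step 3. Updates.* Put $s=t_kd_k+t_k^2\tilde d_k$, $x_{k+1}=x_k+s$ and $y=\nabla_xL(x_{k+1},\lambda_k,\mu_k)-\nabla_xL(x_k,\lambda_k,\mu_k)$. With $H=H_k$, let $H_{k+1}$ be

$$H_+=H-\frac{Hss^TH}{s^THs}+\frac{zz^T}{s^Tz},\qquad z=\phi y+(1-\phi)Hs. \tag{2}$$

Here $\phi=1$ if $s^Ty\ge0.2\,s^THs$, and $\phi=0.8\,s^THs/(s^THs-s^Ty)$ otherwise. Increase $k$ by one and return to Step 1. □

Three features of the algorithm will be used.

(1) The update preserves positive definiteness, $\phi\in(0,1]$, and

$$\frac{\det H_+}{\det H}=\frac{s^Tz}{s^THs}\ge0.2, \tag{3}$$

with equality when $\phi<1$. We call the update *damped* in that case.

(2) A linear change of variables leaves the algorithm unchanged, except that $\|\cdot\|$ becomes another, equivalent norm.

(3) Step 1(iv) will never be reached in the region we study, so its details do not matter.

## 3. Convergence analysis.

Let $x^*\in X$. Let $I^*$ and $J^*$ index the objectives and constraints active at $x^*$, with $1\in I^*$. Let $c(x)$ be the vector with components $f_i(x)-f_1(x)$, $i\in I^*\setminus\{1\}$, and $g_j(x)$, $j\in J^*$. Put $A=\nabla c(x^*)$ and $S=\ker A^T$. We assume the following.

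**(A1)** The $f_i$ and $g_j$ are $C^3$ near $x^*$, and the columns of $A$ are linearly independent.

**(A2)** $x^*$ is a Kuhn-Tucker point with multipliers $\lambda^*,\mu^*\ge0$, $\sum_i\lambda_i^*=1$, which are positive exactly on $I^*$ and $J^*$.

**(A3)** $W=\nabla_{xx}L(x^*,\lambda^*,\mu^*)$ is positive definite on $S$.

In [1], independence is imposed on the objective gradients and on the constraint gradients separately. Neither that condition nor the usual joint one in (A1) implies the other. We use the joint one, which makes the multipliers unique.

By (A3) and Finsler's lemma, $W+K_0AA^T$ is positive definite for some $K_0>0$. We change variables so that this matrix is the identity:

$$W=I-K_0AA^T. \tag{4}$$

The Euclidean norm in the new variables is written $|\cdot|$, and $\Pi$ is the orthogonal projector on $S$. Thus $\Pi W=\Pi$.

Put $\sigma=\min\{\nu,\tau\}$. Fix $\gamma,\chi,\epsilon\in(0,\frac15)$ so small that

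$$\bar\sigma=\frac{(\sigma-\epsilon)(1-\epsilon)}{1+\chi}>2+\gamma. \tag{5}$$

Unless stated otherwise, $C$ denotes positive constants that depend only on the problem and the parameters.

For a positive definite $H$ with eigenvalues $h_1,\dots,h_n$, define

$$\Lambda(H)=\max\{|H|,|H^{-1}|\},\qquad D(H)=\det(\gamma I+H),\qquad \Phi(H)=\sum_i\psi(h_i),$$

where

$$\psi(h)=(1+\gamma)\ln\frac{\gamma+h}{1+\gamma}-\ln h .$$

Up to an additive constant, $\Phi=(1+\gamma)\ln D-\ln\det H$. Since $\psi'(h)=\gamma(h-1)/(h(\gamma+h))$, the function $\psi$ is positive except for a nondegenerate minimum $\psi(1)=0$. Also

$$\max\{-\ln h,\ \gamma\ln(\gamma+h)\}-C\le\psi(h)\le|\ln h|.$$

Hence

$$|H^{-1}|\le C\exp\Phi,\qquad \Lambda+D\le C\exp(\Phi/\gamma),\qquad \Phi\le n\ln\Lambda. \tag{6}$$

The first two lemmas concern formula (2) alone. In both, $M=(\gamma I+H)^{-1}$.

**Lemma 1.**

If $|y|\le(|W|+1)|s|$, then $\Phi(H_+)\le(2+\gamma)\Phi(H)+C$.

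*Proof.*

Dropping the negative term in (2) gives $D(H_+)\le D(H)(1+z^TMz/s^Tz)$. Since $z$ is a convex combination of $y$ and $Hs$, we have $z^TMz\le|y|^2/\gamma+s^THs$. Also $s^Tz\ge0.2\,s^THs\ge0.2|s|^2/|H^{-1}|$. By (6),

$$D(H_+)/D(H)\le C(1+|H^{-1}|)\le C\exp\Phi(H).$$

Together with (3), this gives $\Phi(H_+)-\Phi(H)\le(1+\gamma)\Phi(H)+C$. □

**Lemma 2.**

There are constants $\omega_0,C_1>0$ with the following property. Let $|y-s|\le\omega|s|$ with $\omega\le\omega_0$, and put

$$\rho=\frac{s^THs}{|s|^2},\qquad R=\frac{(Hs-s)^TM(Hs-s)}{|s|^2},\qquad \zeta=\Phi(H)-\Phi(H_+)+C_1\omega .$$

Then

i) $\zeta\ge\omega+\min\{1,R\}/C$ and $R\ge(\rho-1)^2/(\gamma+\rho)$;

ii) $1/\rho\le C\exp\zeta$;

iii) $\gamma I+H_+\succeq\dfrac{D(H_+)}{C\,D(H)}(\gamma I+H)$.

*Proof.*

Scale $s$ and $y$ so that $|s|=1$. Then $|s^Ty-1|\le\omega$. Let $q=s^THMs$. By concavity of $h/(\gamma+h)$, the number $\Delta=\rho/(\gamma+\rho)-q$ is nonnegative. We have $s^TMs=(1-q)/\gamma$ and

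$$\frac{(h-1)^2}{\gamma+h}=h-2-\gamma+\frac{(1+\gamma)^2}{\gamma+h}.$$

Therefore

$$R=\frac{(\rho-1)^2}{\gamma+\rho}+\frac{(1+\gamma)^2}{\gamma}\Delta, \tag{7}$$

which gives the second claim in (i).

Let $K=\gamma I+H-Hss^TH/\rho$. Then $K\succeq\gamma I$. Since $s^THMHs=\rho-\gamma q$, we have $\det K=D(H)\gamma q/\rho$. For $B\succeq0$, the function $w^TBw/t$ is jointly convex in $w$ and $t>0$, so

$$\frac{z^TBz}{s^Tz}\le\phi\,\frac{y^TBy}{s^Ty}+(1-\phi)\frac{s^THBHs}{\rho}. \tag{8}$$

Now $D(H_+)=\det K\,(1+z^TK^{-1}z/s^Tz)$ and $D(H)=\det K\,(1+s^THK^{-1}Hs/\rho)$. Applying (8) with $B=K^{-1}\preceq I/\gamma$ yields

$$\frac{D(H_+)}{D(H)}\le\phi\,(1+C\omega)\frac{(1+\gamma)q}{\rho}+1-\phi . \tag{9}$$

Suppose first that $\phi=1$. Then $\rho\le6$ and $\det H_+/\det H=s^Ty/\rho$. Since $q\le\rho\exp(-\Delta)/(\gamma+\rho)$, (9) gives

$$\Phi(H_+)-\Phi(H)\le-\psi(\rho)-\Delta+C\omega .$$

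On $(0,6]$ we have $\psi(\rho)\ge(\rho-1)^2/C$ and $\psi(\rho)\ge-\ln\rho-C$. With (7), this proves (i) and (ii) if $C_1$ is large enough.

Suppose now that $\phi<1$. Then $\rho>5(1-\omega)$. Also $\phi(\rho-s^Ty)=0.8\rho$, so $\phi(\rho-1)\ge0.8\rho-\omega$. Using $q\le\rho/(\gamma+\rho)$ in (9), we get

$$\frac{D(H_+)}{D(H)}\le1-\frac{\phi(\rho-1)}{\gamma+\rho}+C\omega\le1-\frac{0.8\rho}{\gamma+\rho}+C\omega\le\frac{1+\gamma}{5+\gamma}+C\omega .$$

As $\det H_+=0.2\det H$, it follows that $\Phi(H_+)-\Phi(H)\le-\psi(5)+C\omega$. This again gives (i), and (ii) is trivial.

For (iii), consider $M^{1/2}(\gamma I+H_+)M^{1/2}$. It is bounded above by $I+M^{1/2}zz^TM^{1/2}/s^Tz$. Hence all its eigenvalues but the largest are at most $1$. The largest is at most $C$, by (8) with $B=M$. Its determinant is $D(H_+)/D(H)$, so its smallest eigenvalue is at least $D(H_+)/(CD(H))$. □

We turn to the iteration. For $x\in X$ near $x^*$, write

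$$u=x-x^*,\qquad e=|u|,\qquad v=|c(x)|,\qquad \delta=f(x)-f(x^*).$$

Subscripts $k$ and $+$ refer to $x_k$ and to the next iterate. Put $L^*=L(\cdot,\lambda^*,\mu^*)$ and

$$\pi(x)=\sum_i\lambda_i^*(f(x)-f_i(x))-\sum_j\mu_j^*g_j(x),$$

so that $f=L^*+\pi$. By feasibility and (A2), $v/C\le\pi(x)\le Cv$. Since $A^Tu=c(x)+O(e^2)$, (4) gives $\delta=\frac12e^2+\pi(x)+O(ev+e^3)$. Hence there are a ball $U$ about $x^*$ and a constant $C_0$ with

$$e\le C_0\s\qquad\text{and}\qquad\delta\le C(e^2+v)\qquad\text{on }X\cap U,\quad\text{where } \s=\sqrt{\delta}. \tag{10}$$

We must allow the matrices to be badly conditioned. We write $O^*(b)$ for a quantity of norm at most $C\Lambda(H)^Cb$. The pair $(x,H)$ is *admissible* if

$$x\in X,\qquad 0<e\le\bar e,\qquad \Lambda(H)\le e^{-\eta}.$$

The constants hidden in $O^*$ will not depend on $\eta$ or $\bar e$. Thus, for fixed $a>a'$, a given term $O^*(e^a)$ is at most $e^{a'}$ on admissible pairs, once $\eta$ and then $\bar e$ are small enough. We fix $\eta,\bar e>0$ so that the finitely many comparisons of this kind made below all hold. We also require that $\bar e^{\chi/2}\le\omega_0$ and that $U$ have radius greater than $\bar e^{1-\epsilon}$. Finally, $\rho_0$ is a fixed number with $1/(2-2\alpha)<\rho_0<1$.

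**Lemma 3.**

An iteration from an admissible pair neither stops nor uses Step 1(iv). Both of its quadratic programs have active sets $I^*,J^*$, the correction of Step 1(iii) is kept, and $x_+\in X$, $f(x_+)<f(x)$. Moreover:

i) $d=O^*(e)$, $e=O^*(|d|)$, $\tilde d=O^*(e^2)$, and

$$\Pi(Hd+u)=O^*(e^2),\qquad A^Td=O^*(v+e^2),\qquad y=Ws+O^*(e|s|);$$

ii) $t=1$ if $d^THd\ge\rho_0|d|^2$ or if $v\ge e^{2-\epsilon}$;

iii) $v_+\le(1-t)v+te^{\sigma-\epsilon}$ and $e_+\le e^{1-\epsilon}$; if $t=1$, then also $C_0\sqrt{\delta_+}\le e^{1-\epsilon}$.

*Proof.*

Consider the linear system in $(d,\xi)$

$$Hd+\nabla L^*(x)+\nabla c(x)\xi=0,\qquad c(x)+\nabla c(x)^Td=b. \tag{11}$$

By (A1), its matrix has an inverse of norm $O^*(1)$. For $b=0$, the solution $(d^0,\xi^0)$ is therefore $O^*(e)$. Let $\mathbf 1$ have entries $1$ in the constraint rows of $c$ and $0$ in the others. For $b=-\|d^0\|^\nu\mathbf 1$, the solution is $(d,\xi)=(d^0,\xi^0)+O^*(e^\nu)$.

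In both cases $\nabla L^*+\nabla c\,\xi=\nabla_xL(x,\lambda,\mu)$, for multipliers supported on $I^*,J^*$ with $\sum_i\lambda_i=1$. They lie within $O^*(e)$ of $(\lambda^*,\mu^*)$, so they are positive on $I^*,J^*$. The remaining linearized objectives and constraints are strictly inactive. Hence $d^0$ and $d$ solve the strictly convex programs of Steps 1(i) and 1(ii), with active sets $I^*,J^*$ and with these multipliers, which are unique by (A1). The estimate of $y$ in (i) follows from the closeness of the multipliers.

Applying $\Pi$ to the first equation of (11) gives $\Pi(Hd+u)=O^*(e^2)$. The second equation gives $A^T(u+d)=O^*(e^2)$ and $A^Td=O^*(v+e^2)$. Thus $e=O^*(|d|)+O^*(e^2)$, and so $e=O^*(|d|)$. In the same way $e=O^*(|d^0|)$, and in particular $d^0\ne0$.

The correction is the least norm solution of $\nabla c(x)^T\tilde d=-c(x+d)-\|d^0\|^\tau\mathbf 1$. It exists and is $O^*(e^2)$, so it is shorter than $d$. By Taylor's formula,

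$$c(x+d+\tilde d)=-\|d^0\|^\tau\mathbf 1+O^*(e^3). \tag{12}$$

Since $\tau<3$ and $e=O^*(|d^0|)$, the point $x+d+\tilde d$ is feasible.

Summing the active linearizations with weights $\lambda^*,\mu^*$, we find

$$\theta=\nabla L^*(x)^Td-\pi(x)+O^*(e^\nu). \tag{13}$$

By (11), $\nabla L^*(x)^Td=-d^THd+O^*(ev+e^{1+\nu})$. Hence

$$\theta\le-d^THd-\tfrac12\pi(x)+O^*(e^\sigma). \tag{14}$$

As $e^2=O^*(d^THd)$ and $\kappa,\sigma>2$, the test of Step 1(ii) is passed. The line search terminates, because the derivative of $f$ along $d$ is at most $\theta<0$ and every constraint active at $x$ has a negative derivative along $d$.

By (12), $\pi(x+d+\tilde d)=O^*(e^\tau)$. Expanding $L^*$ and using (13) and $W\preceq I$, we obtain

$$f(x+d+\tilde d)-f(x)\le\theta+\tfrac12|d|^2+O^*(e^\sigma).$$

In view of (14), the unit step satisfies (1) as soon as

$$(1-\alpha)\left(d^THd+\tfrac12\pi(x)\right)\ge\tfrac12|d|^2+O^*(e^\sigma).$$

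Each condition in (ii) implies this.

Finally, for $0<t\le1$,

$$c(x+td+t^2\tilde d)=(1-t)c(x)+tb+t^2w+O^*(t^3e^3),$$

where $w=\nabla c(x)^T\tilde d+\frac12\nabla^2c(x)[d,d]$. Comparison with (12) at $t=1$ shows that $w=O^*(e^\sigma)$, which gives the bound on $v_+$. Also $e_+=O^*(e)$. If $t=1$, then $\delta_+=O^*(e^2)$ by (10) and (12). This proves (iii). □

Call $x$ *tangential* if $v\le e^{1+\chi}$, and *normal* otherwise. At tangential points, progress will be measured by

$$Q(x,H)=D(H)\,|u|_H^2,\qquad |w|_H=\max\{w^Tp:\ p\in S,\ p^T(\gamma I+H)p\le1\}.$$

The seminorm $|w|_H$ depends only on $\Pi w$, and

$$\frac{|\Pi w|^2}{\gamma+|H|}\le|w|_H^2\le w^T(\gamma I+H)^{-1}w\le\frac{|w|^2}{\gamma}. \tag{15}$$

At a tangential point $A^Tu=O(e^{1+\chi})$, so $|\Pi u|\ge e/2$ when $e\le\bar e$. Since $D(H)\ge\gamma^{n-1}(\gamma+|H|)$, (6) and (15) give

$$e^2/C\le Q(x,H)\le Ce^2\exp(\Phi(H)/\gamma)\qquad\text{at such points.} \tag{16}$$

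**Lemma 4.**

Let $(x,H)$ be admissible and $x$ tangential. Then Lemma 2 applies with $\omega=e^{\chi/2}$, and the corresponding $\zeta$ satisfies

$$Q(x_+,H_+)\le C\zeta\exp(2\zeta)\,Q(x,H).$$

*Proof.*

Let $\bar d=s/t=d+O^*(e^2)$. By Lemma 3(i), $A^T\bar d=O^*(e^{1+\chi})$ and $e=O^*(|\bar d|)$. With (4), this gives $y-s=O^*(e^\chi|s|)$, so $|y-s|\le\omega|s|$.

By Lemma 2(iii), $Q(x_+,H_+)\le CD(H)|u_+|_H^2$. It therefore suffices to prove

$$|u_+|_H^2\le C\zeta\exp(2\zeta)\,|u|_H^2. \tag{17}$$

Take $p=\Pi\bar d=\bar d+O^*(e^{1+\chi})$. By Lemma 3(i),

$$-u^Tp=\rho|\bar d|^2+O^*(e^{2+\chi}),\qquad p^T(\gamma I+H)p=(\gamma+\rho)|\bar d|^2+O^*(e^{2+\chi}).$$

The error terms are negligible, since $e^2=O^*(\rho|\bar d|^2)$. Hence $|u|_H\ge\rho|\bar d|/(2\sqrt{\gamma+\rho})$. By Lemma 2(ii),

$$|s|\le|\bar d|\le C(1+1/\rho)|u|_H\le C\exp(\zeta)|u|_H. \tag{18}$$

As $u_+=u+s$, this proves (17) whenever $\zeta$ exceeds a fixed positive constant.

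If $\zeta$ is below a small enough constant, Lemma 2(i) gives $R\le C\zeta$ and $\rho\ge(1+\rho_0)/2$. Since $d^THd/|d|^2=\rho+O^*(e)$, Lemma 3(ii) gives $t=1$. Then $\Pi u_+=\Pi(s-Hs)+O^*(e^2)$. Using (15), (18), $e=O^*(|u|_H)$ and $\omega\le\min\{1,\zeta\}$, we conclude that

$$|u_+|_H\le\sqrt R\,|s|+\omega|u|_H\le C\sqrt\zeta\,|u|_H .\qquad\square$$

The next lemma controls a stretch of consecutive tangential iterates. We assume in it that no iterate equals $x^*$.

**Lemma 5.**

There are constants $C_2,\bar r>0$ and $\eta_1\in(0,1/(2C_2)]$ with the following property. Suppose that

$$x_j\in X\cap U,\qquad C_0\sqrt{\delta_j}\le r\le\bar r,\qquad F:=\Phi(H_j)+1\le\eta_1\ln(1/r).$$

Let $N\ge0$, and let $x_j,\dots,x_{j+N-1}$ be tangential. Then $(x_{j+N},H_{j+N})$ is admissible, and

$$e_{j+N}\le r,\qquad \Phi(H_{j+N})\le F,\qquad \zeta_j+\dots+\zeta_{j+N-1}\le F.$$

If $N\ge1$ and $x_{j+N}$ is also tangential, then

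$$e_{j+N}^2\le r^2\exp(C_2F)\,(C_2F/N)^N. \tag{19}$$

*Proof.*

We use induction on $N$. We carry along the bound $e_{j+i}^2\le r\exp(-i)$ for the tangential points of the stretch, which holds for $i=0$ by (10).

The first $N$ iterations start from admissible pairs. By Lemma 3, $x_{j+N}\in X\cap U$ and $\delta_{j+N}\le\delta_j$, so $e_{j+N}\le r$. For $\bar r$ small,

$$C_1\sum_{i<N}\omega_{j+i}\le\frac{C_1r^{\chi/4}}{1-\exp(-\chi/4)}\le1 .$$

Summing the definition of $\zeta$ then gives $\Phi(H_{j+N})+\sum_{i<N}\zeta_{j+i}\le F$, where all terms are nonnegative. If $\eta_1\le\gamma\eta/2$ and $\bar r$ is small, (6) yields

$$\Lambda(H_{j+N})\le Cr^{-\eta/2}\le e_{j+N}^{-\eta}.$$

So the new pair is admissible.

Lemma 4 and the arithmetic-geometric mean inequality give

$$Q(x_{j+N},H_{j+N})\le\exp(2F)\,(CF/N)^N\,Q(x_j,H_j).$$

With (16) and $F\ge1$, this is (19), with $C_2$ independent of $\eta_1$ and $\bar r$. Finally, $(a/N)^N\le\exp(a-N)$ for $a>0$, and $2C_2F\le\ln(1/r)$. Hence (19) implies $e_{j+N}^2\le r\exp(-N)$, which closes the induction. □

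We can now prove the main result.

**Theorem 6.**

Under (A1)–(A3), there are $\eta_0,e^*>0$ with the following property. Suppose that at one iteration $k_0$ of Algorithm A,

$$0<\|x_{k_0}-x^*\|\le e^*,\qquad \max\{\|H_{k_0}\|,\|H_{k_0}^{-1}\|\}\le\|x_{k_0}-x^*\|^{-\eta_0}. \tag{20}$$

Then Step 1(iv) is never used from $k_0$ on. Either the algorithm stops at $x^*$, or $x_k\to x^*$ and the following hold.

i) There is $C>0$, possibly depending on the run, such that

$$\|x_k-x^*\|\le k^{-k/C}\qquad\text{for all large }k.$$

ii) Unless $\|x_{k+1}-x^*\|\le\|x_k-x^*\|^{3/2}$ for infinitely many $k$, the matrices $H_k$ and $H_k^{-1}$ are bounded and

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0 .$$

*Proof.*

The algorithm stops if it reaches $x^*$. The induction below is valid up to that moment, so we may assume that it never does.

Let $k_1<k_2<\cdots$ be the indices $k\ge k_0$ at which $x_k$ is normal; there may be finitely many, or none. Put $j_0=k_0$ and $j_i=k_i+1$ for $i\ge1$. *Stretch $i$* consists of the indices $j_i\le k\le k_{i+1}$, and is infinite if $k_{i+1}$ does not exist. Define

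$$r_0=C_0\sqrt{\delta_{k_0}},\qquad r_i=e_{k_i}^{1-\epsilon}\ \ (i\ge1),\qquad T_i=\ln(1/r_i),\qquad F_i=\Phi(H_{j_i})+1 .$$

We first show by induction that Lemma 5 applies to every stretch, with $j=j_i$ and $r=r_i$. Suppose that it applies to stretches $0,\dots,i$, and that $k_{i+1}$ exists. The pair at $k_{i+1}$ is then admissible, with potential at most $F_i$. Lemma 1 gives a constant $C_3$ such that

$$F_{i+1}+C_3\le(2+\gamma)(F_i+C_3). \tag{21}$$

At a normal point the step is a unit step, by Lemma 3(ii). Lemma 3(iii) then gives $x_{j_{i+1}}\in X\cap U$ and $C_0\sqrt{\delta_{j_{i+1}}}\le r_{i+1}$.

If $i=0$, then $e_{k_1}\le r_0$, so $T_1\ge(1-\epsilon)T_0$. If $i\ge1$, the unit step at $k_i$ gives $v_{j_i}\le r_i^{\sigma-\epsilon}$. By Lemma 3(iii), this bound on $v_k$ persists through stretch $i$, because $e_k\le r_i$ there. Since $x_{k_{i+1}}$ is normal, we get $e_{k_{i+1}}^{1+\chi}<r_i^{\sigma-\epsilon}$, and so

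$$T_{i+1}\ge\bar\sigma T_i\qquad(i\ge1). \tag{22}$$

As $\bar\sigma<3$, it follows for all $h\le i+1$ that

$$F_h\le(2+\gamma)^h(F_0+C_3),\qquad T_h\ge\bar\sigma^hT_0/4. \tag{23}$$

By (5), therefore, $F_h/T_h\le4(F_0+C_3)/T_0$. On the other hand, (6), (10) and (20) give

$$F_0\le n\eta_0\ln(1/e_{k_0})+C,\qquad T_0\ge\tfrac12\ln(1/e_{k_0})-C.$$

Choose $\eta_0$ and then $e^*$ so small that $4(F_0+C_3)/T_0\le\eta_1$ and $T_0/4\ge\max\{8,\ln(1/\bar r)\}$. This both starts and continues the induction. All pairs from $k_0$ on are thus admissible, and Step 1(iv) is not used.

We now prove (i), letting constants depend on the run. Put

$$E_k=\ln(1/e_k),\qquad \Gamma(T)=T/\ln T,\qquad a=\frac{\ln(2+\gamma)}{\ln\bar\sigma}<1 .$$

Let $k$ lie in stretch $i$. Then $E_k\ge T_i\ge8$, and (23) gives $C_2F_i\le C_4E_k^a$ for a constant $C_4$. We claim that

$$k-j_i+1\le C\,\Gamma(E_k). \tag{24}$$

This is clear unless $N=k-1-j_i\ge1$. In that case $x_{k-1}$ is tangential, and $E_{k-1}\le2E_k$ by Lemma 3(iii). So (19) gives

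$$N\ln\frac{N}{C_2F_i}\le2E_{k-1}+C_2F_i\le5E_k .$$

Either $N\le C_4E_k^{(1+a)/2}$, or the logarithm is at least $\frac{1-a}2\ln E_k$. Both cases yield (24).

Add (24) over the completed stretches and the current one. For $h\ge1$ we have $E_{k_h}\le2T_h$. Also $\Gamma(T_{h+1})\ge\frac32\Gamma(T_h)$, by (22) and $T_h\ge8$. Hence

$$k-k_0+1\le C\sum_{h=1}^i\Gamma(T_h)+C\,\Gamma(E_k)\le C\,\frac{E_k}{\ln E_k}.$$

Thus $E_k\ge(k\ln k)/C$ for large $k$, which proves convergence and (i).

For (ii), parts (ii) and (iii) of Lemma 3 show that $v_{k+1}\le e_k^{2-\epsilon}$ for all $k\ge k_0$. If $x_{k+1}$ is normal, then $e_{k+1}\le e_k^{(2-\epsilon)/(1+\chi)}$, and this exponent exceeds $3/2$. So, outside the case excepted in (ii), there are finitely many normal iterates and the last stretch is infinite. On it, Lemma 5 shows that $\Phi(H_k)$ is bounded and $\sum_k\zeta_k<\infty$. Then $\Lambda(H_k)$ is bounded by (6). Lemma 4 and (16) give $e_{k+1}^2\le C\zeta_ke_k^2$, with $\zeta_k\to0$. □

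**Corollary 7.**

Under (A1)–(A3), the conclusions of Theorem 6 hold in each of the following cases.

i) $H_0$ is any positive definite matrix, and $x_0\in X$ lies in a neighborhood of $x^*$ that depends on $H_0$.

ii) $x_0\in X$ is arbitrary, and $x^*$ is the limit of a subsequence along which $H_k$ and $H_k^{-1}$ are bounded.

*Proof.*

Unless an iterate equals $x^*$, (20) holds with $k_0=0$ in case (i), and far enough along the subsequence in case (ii). □

Case (ii) covers the boundedness assumption of [1], read as uniform bounds on the eigenvalues. No assumption on the projected matrices is made.

It remains to show that the two-step rate cannot be added to Theorem 6. The examples of Byrd [18] and Yuan [19] exhibit two-step but not one-step superlinear convergence. In the following one, the two-step rate itself fails.

**Theorem 8.**

Let $\nu>\tau$, and consider the problem

$$\min\ \xi_2+\tfrac12\xi_1^2+\xi_1\xi_2\qquad\text{s.t. }-\xi_2\le0,$$

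which satisfies (A1)–(A3) at $x^*=0$. There is a positive definite $H_0$, and there are feasible starting points arbitrarily close to $0$, for which Algorithm A converges to $0$ with

$$\limsup_{k\to\infty}\frac{\|x_{k+2}\|}{\|x_k\|}>0 .$$

*Proof.*

Use the coordinates $p=\xi_1+\xi_2$, $v=\xi_2$. The objective becomes $v+\frac12(p^2-v^2)$, so (4) holds with $K_0=2$, and $y=(s_1,-s_2)$. The correction $\tilde d$ is parallel to $(1,1)$.

Write $H=(h_{ij})$. If $(x,H)$ is admissible, $h_{12}/h_{11}$ is bounded and $t=1$, then (11) and $\nu>\tau$ give

$$d^0=\Big(\frac{h_{12}v-p}{h_{11}},\,-v\Big),\qquad v_+=\|d^0\|^\tau,\qquad p_+=\frac{(h_{11}-1)p+h_{12}v}{h_{11}}+v_+(1+o(1)), \tag{25}$$

where $o(1)$ tends to $0$ with $x$. In two dimensions, with $s^\perp=(s_2,-s_1)$, formula (2) reads

$$H_+=\frac{\det H}{s^THs}\,s^\perp(s^\perp)^T+\frac{zz^T}{s^Tz}. \tag{26}$$

After an undamped update $H_+s=y$, so the entries of $H_+$ satisfy

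$$h_{12}=-(1+h_{22})\,s_2/s_1,\qquad h_{11}-1=(1+h_{22})(s_2/s_1)^2. \tag{27}$$

Let $H^\sharp=5ww^T$ with $w=(1,-\frac45)$. Call $(x,H)$ a *starting state* if $H$ is positive definite and

$$x=(rv,v),\quad 2\le r\le4,\quad 0<v\le\epsilon_3,\quad |H-H^\sharp|\le\epsilon_1,\quad v^{\eta/2}\le\det H\le\epsilon_2 .$$

The small constants $\epsilon_1,\epsilon_2,\epsilon_3$ are chosen in this order. The sign $\approx$ denotes equality up to a relative error that this choice makes uniformly as small as we wish. The sign $\asymp$ denotes equality up to bounded positive factors.

We follow four iterations from a starting state, and call the resulting points $(p_i,v_i)$. The computations show in turn that the matrices stay bounded, that their determinants stay above $v^{\eta/2}/50$, and that the points are $O(v)$. Each of the four iterations therefore starts from an admissible pair.

*First iteration.* The point is normal, so $t=1$. By (25),

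$$s\approx-v(a,1),\quad a=\tfrac{r+4}{5},\qquad p_1\approx\tfrac45(r-1)v,\qquad v_1=O(v^\tau).$$

We have $s^Ty/s^THs\approx(r-1)(r+9)/(5r^2)\in(0.4,0.6)$, so the update is undamped. By (26), the new matrix has $h_{11}\approx b:=a^2/(a^2-1)$. As $r$ goes from $2$ to $4$, $b$ decreases from $36/11>2$ to $64/39<2$.

*Second iteration.* Here $d^THd/|d|^2\approx b$, so $t=1$, and

$$p_2\approx(1-1/b)\,p_1\asymp v,\qquad v_2\approx(p_1/b)^\tau .$$

Since $s^Ty/s^THs\approx1/b>0.3$, the update is undamped. By (27), it gives $h_{12}=O(v^{\tau-1})$ and $h_{11}=1+O(v^{2\tau-2})$.

*Third iteration.* Now $d^THd/|d|^2\approx1$, so $t=1$. By (25),

$$v_3\approx p_2^\tau\asymp v^\tau,\qquad p_3=O(v^{2\tau-1})+v_3(1+o(1))=v_3(1+o(1)).$$

The update is undamped, with $s^Ty/s^THs\approx1$, $s_1\approx-p_2$ and $s_2=v_3-v_2$. Again $h_{12}=O(v^{\tau-1})$ and $h_{11}=1+O(v^{2\tau-2})$. Moreover $v_3/v_2\approx(b-1)^\tau$, so (27) gives

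$$h_{12}\asymp v^{\tau-1}\ \text{ if }r=2,\qquad -h_{12}\asymp v^{\tau-1}\ \text{ if }r=4. \tag{28}$$

The determinant is still at most $\epsilon_2$, so the new matrix is $\mathrm{diag}(1,0)+O(\epsilon_2)+o(1)$.

*Fourth iteration.* The point is normal, so $t=1$, $s=-v_3((1,1)+o(1))$ and $v_4\asymp v^{\tau^2}$. As $s^Ty=o(v_3^2)$, the update is damped, with $\phi=0.8+o(1)$. By (26), the new matrix is $H^\sharp+O(\epsilon_2)+o(1)$, which is within $\epsilon_1$ of $H^\sharp$.

By (3), the four updates multiply the determinant by a factor between $1/50$ and $1/10$. The new state thus meets all the conditions on a starting state, except possibly the one on $r'=p_4/v_4$. By (25),

$$r'=\frac{v_3}{v_4}\cdot\frac{h_{12}+O(v^{2\tau-2})}{h_{11}}+1+o(1),$$

with the entries produced by the third update. Now $v^{\tau-1}v_3/v_4\asymp v^{-(\tau-1)^2}$ is large. Hence (28) gives $r'>4$ when $r=2$, and $r'<2$ when $r=4$.

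Fix a positive definite $H_0$ with $|H_0-H^\sharp|\le\epsilon_1$ and $\det H_0\le\epsilon_2$. Fix any sufficiently small $v>0$, and let the initial ratio $r$ range over $Y_0=[2,4]$.

Suppose that $Y_i$ is a compact interval on which the state after $4i$ iterations is a starting state, depends continuously on the initial ratio, and has ratios $2$ and $4$ at the two ends. The next four iterations are unit steps with fixed active sets, so the state after them is also continuous on $Y_i$. Its ratio exceeds $4$ at one end and is below $2$ at the other. There is therefore a subinterval $Y_{i+1}$ with the same properties for $i+1$.

Choose the initial ratio in $\bigcap_iY_i$. Then every $(x_{4i},H_{4i})$ is a starting state, and $x_k\to0$. The relation $p_2\asymp v$ gives $\|x_{4i+2}\|\ge\|x_{4i}\|/C$ for all $i$. □

In this example the projection of $H_{4i}$ on $S$ stays close to $5$, while that of $W$ equals $1$. The hypothesis on the projected matrices made in [1] can thus fail for Powell's update, even on a quadratic program.

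## 4. Conclusion.

At a solution satisfying (A1)–(A3), the feasible descent method of Panier and Tits is locally R-superlinearly convergent from any positive definite initial matrix, with error at most $k^{-k/C}$ for large $k$. This needs no safeguard on Powell's update and no hypothesis on the matrices it goes on to generate. The two-step rate does need an additional hypothesis, at least when $\nu>\tau$.

We have not proved global convergence in the absence of bounds on the matrices, and we have kept linear independence and strict complementarity. The argument also depends on $\min\{\nu,\tau\}>2$, which is made effective by the second order correction and the arc search that [1] takes from Mayne and Polak [20]. For the ordinary SQP iteration without a correction, the corresponding exponent is exactly $2$. Inequality (5) then fails, and our argument does not settle local convergence in that case.

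## References

[1] E.R. Panier and A.L. Tits, "A Superlinearly Convergent Method of Feasible Directions for Optimization Problems Arising in the Design of Engineering Systems," Report SRC TR 85-37, University of Maryland (1985).

[2] E.R. Panier and A.L. Tits, "A Superlinearly Convergent Feasible Method for the Solution of Inequality Constrained Optimization Problems," *SIAM J. Control Optim.* vol. 25, pp. 934-950 (1987).

[3] M.J.D. Powell, "A Fast Algorithm for Nonlinearly Constrained Optimization Calculations," pp. 144-157 in *Numerical Analysis, Dundee 1977*, Lecture Notes in Mathematics 630, Springer-Verlag (1978).

[4] E.R. Panier and A.L. Tits, "On Combining Feasibility, Descent and Superlinear Convergence in Inequality Constrained Optimization," *Math. Prog.* vol. 59, pp. 261-276 (1993).

[5] C.T. Lawrence and A.L. Tits, "A Computationally Efficient Feasible Sequential Quadratic Programming Algorithm," *SIAM J. Optim.* vol. 11, pp. 1092-1118 (2001).

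[6] J.-B. Jian, Q.-J. Hu and C.-M. Tang, "Superlinearly Convergent Norm-Relaxed SQP Method Based on Active Set Identification and New Line Search for Constrained Minimax Problems," *J. Optim. Theory Appl.* vol. 163, pp. 859-883 (2014).

[7] S.P. Han, "Superlinearly Convergent Variable Metric Algorithms for General Nonlinear Programming Problems," *Math. Prog.* vol. 11, pp. 263-282 (1976).

[8] P.T. Boggs, J.W. Tolle and P. Wang, "On the Local Convergence of Quasi-Newton Methods for Constrained Optimization," *SIAM J. Control Optim.* vol. 20, pp. 161-171 (1982).

[9] J. Nocedal and M.L. Overton, "Projected Hessian Updating Algorithms for Nonlinearly Constrained Optimization," *SIAM J. Numer. Anal.* vol. 22, pp. 821-850 (1985).

[10] R.H. Byrd and J. Nocedal, "An Analysis of Reduced Hessian Methods for Constrained Optimization," *Math. Prog.* vol. 49, pp. 285-323 (1991).

[11] R.H. Byrd, R.A. Tapia and Y. Zhang, "An SQP Augmented Lagrangian BFGS Algorithm for Constrained Optimization," *SIAM J. Optim.* vol. 2, pp. 210-241 (1992).

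[12] A. Rodomanov and Y. Nesterov, "New Results on Superlinear Convergence of Classical Quasi-Newton Methods," *J. Optim. Theory Appl.* vol. 188, pp. 744-769 (2021).

[13] Q. Jin and A. Mokhtari, "Non-Asymptotic Superlinear Convergence of Standard Quasi-Newton Methods," *Math. Prog.* vol. 200, pp. 425-473 (2023).

[14] Q. Jin and H. Yu, "Global Complexity of Quasi-Newton Method for Linear Equality Constrained Problem," arXiv:2612.40203.

[15] M.J.D. Powell, "The Convergence of Variable Metric Methods for Nonlinearly Constrained Optimization Calculations," pp. 27-63 in *Nonlinear Programming 3*, Academic Press (1978).

[16] P.T. Boggs and J.W. Tolle, "Sequential Quadratic Programming," *Acta Numerica* vol. 4, pp. 1-51 (1995).

[17] R.H. Byrd and J. Nocedal, "A Tool for the Analysis of Quasi-Newton Methods with Application to Unconstrained Minimization," *SIAM J. Numer. Anal.* vol. 26, pp. 727-739 (1989).

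[18] R.H. Byrd, "An Example of Irregular Convergence in Some Constrained Optimization Methods That Use the Projected Hessian," *Math. Prog.* vol. 32, pp. 232-237 (1985).

[19] Y. Yuan, "An Only 2-Step Q-Superlinear Convergence Example for Some Algorithms That Use Reduced Hessian Approximations," *Math. Prog.* vol. 32, pp. 224-231 (1985).

[20] D.Q. Mayne and E. Polak, "A Superlinearly Convergent Algorithm for Constrained Optimization Problems," *Math. Prog. Study* vol. 16, pp. 45-61 (1982).
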